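\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\ci}{\mathcal{I}}
\newcommand{\ks}{k_{\mathrm{space}}}
\newcommand{\kt}{k_{\mathrm{time}}}

\title{A Short Proof of the Regret Bound for Time-varying\\ Gaussian Process Bandits with Non-constant Evaluation Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a time-varying Gaussian process bandit, an agent tracks the maximizer of a random function that drifts while it is being evaluated.
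Imamura et al.\ (2020) bounded the regret of an upper confidence bound algorithm for an arbitrary fixed sequence of evaluation times.
Their proof discretizes the domain, splits the information gain into blocks, and applies an eigenvalue perturbation theorem to each block.
We prove the same theorem, with the same constants, without any of these steps.
The information gain is bounded by one application of the arithmetic--geometric mean inequality, and the discretization is replaced by Markov's inequality for a volume.
Changing one estimate in the proof also gives a sharper bound.
\end{abstract}

\section{Introduction}

Suppose that we wish to maximize an unknown function from a few noisy evaluations.
When the function is drawn from a Gaussian process (GP), the GP upper confidence bound algorithm (GP-UCB) has a regret that is controlled by a log-determinant, the maximum information gain \cite{Srinivas}.
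The same is true when the function drifts over time \cite{Bogunovic}, and the task is then to determine how much the drift adds to this log-determinant.

Imamura et al.\ \cite{Imamura} addressed this task for evaluations of unequal duration.
Their main theorem \cite[Theorem~3]{Imamura} allows any partition of the rounds into consecutive blocks.
It charges each block the information gain of a static function, plus a term that measures how far the observation times in the block are spread out.
The proof consists of six lemmas and relies on Mirsky's theorem on the perturbation of eigenvalues.
In this paper, we obtain the theorem from two short lemmas and the standard summation of posterior variances.

{\bf Related Work:}
The reduction of regret to information gain is due to Srinivas et al.\ \cite{Srinivas}, and Krause and Ong \cite{Krause} extended it to contextual problems.
On a continuous domain it uses a union bound over a grid, as do the time-varying analyses in \cite{Bardou,Bogunovic,Imamura,Mandl}.
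We keep the usual chain of UCB inequalities and the summation of variances from \cite{Srinivas}.

The comparison with a static function on each block was introduced by Bogunovic et al.\ \cite{Bogunovic} for unit evaluation times.
They separate the blocks by an information inequality and then apply Mirsky's theorem.
Imamura et al.\ \cite{Imamura} and Nguyen et al.\ \cite{Nguyen} tightened this argument with further convexity estimates.

The closest recent work is that of Mandl and Kekkonen \cite{Mandl}, whose preprint has appeared with two different sharpened bounds for unit evaluation times.
In one, a block of length $m$ exceeds the static information gain $\gamma_m$ by at most $\sigma^{-2}\epsilon m\sqrt{(m^2-1)\gamma_m/12}$, where $\sigma^2$ is the noise variance and $\epsilon$ is the drift rate.
This is the expression that results from linearizing the log-determinant and applying the Cauchy--Schwarz inequality to a trace, so we claim no priority for the use of such a trace.
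The other bound isolates a rank-one component, which costs at most the static information gain, and charges the remainder in proportion to its trace.
A linear charge of either kind does not by itself give the logarithmic branch of the bound in \cite{Imamura}.

Our two devices are classical in other settings.
Bounding a determinant by a trace against a reference matrix is the Gaussian case of the fact that entropy is at most cross-entropy; see \cite{Cover} for determinant inequalities obtained from entropy.
Shrinking a convex set toward an optimum, so as to find a set of near-optimal points of known volume, is the idea behind the analysis of universal portfolios by Blum and Kalai \cite{Blum}.

{\bf Contributions:}
We state the theorem of \cite{Imamura} in Section~\ref{sec:theory} and prove it in full in Appendix~\ref{app:main}.
The main simplification is to compare the whole covariance matrix with a \emph{rescaled} block-diagonal static covariance.
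A single use of the arithmetic--geometric mean (AM--GM) inequality then separates the blocks, removes the drift, and produces the logarithm.
We need no subadditivity of information, no eigenvalue perturbation, and no decomposition of the kernel.
The second simplification removes the grid, so that all compact convex domains are treated alike.
Appendix~\ref{app:sharp}, which the main proof does not use, shows that the same method reaches the rate $\epsilon^{1/4}$ that \cite{Mandl} obtained for the squared exponential kernel.

\section{Background}

This section recalls the model of \cite{Imamura} and fixes notation.

\subsection{Problem Setting}

The objective is a function $f:\cd\times\ct\to\rr$, where $\cd\subset[0,r]^d$ is compact and convex and $\ct=\rr_+$.
The $j$-th evaluation takes time $t_j\ge0$ and ends at time $\tau_j=t_1+\dots+t_j$.
As in the analysis of \cite[Section~4]{Imamura}, the sequence $(t_j)$ is arbitrary but fixed.
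In round $j$, the agent chooses $x_j\in\cd$ from the past data $\mathscr D_{j-1}=\{(x_l,t_l,y_l)\}_{l<j}$ and observes $y_j=f(x_j,\tau_j)+z_j$.
The noise variables $z_j\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are independent of each other and of $f$.
The instantaneous and cumulative regrets are
\[
r_j=\max_{x\in\cd}f(x,\tau_j)-f(x_j,\tau_j),\qquad R_n=\sum_{j=1}^n r_j .
\]

\subsection{Time-varying Gaussian Processes}

The function $f$ is a centered GP with covariance $k((x,\tau),(x',\tau'))=\ks(x,x')\,\kt(\tau,\tau')$.
Both factors are stationary kernels with values in $[0,1]$.\footnote{In \cite{Imamura}, nonnegativity is part of the definition of the kernels, $\ks\le1$ is assumed in Appendix~B, and $\kt\le1$ is used there implicitly. The last condition cannot be dropped: for $\kt\equiv2$, $\epsilon=0$ and $N=1$, the second inequality in \eqref{eq:main} fails.}
Write $\tilde K_n=(k((x_j,\tau_j),(x_l,\tau_l)))_{j,l\le n}$ and $\tilde k_n(x,\tau)=(k((x_j,\tau_j),(x,\tau)))_{j\le n}$.
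Given $\mathscr D_n$, the value $f(x,\tau)$ is Gaussian with mean and variance \cite{Rasmussen}
\begin{align*}
\mu_n(x,\tau)&=\tilde k_n(x,\tau)^\top(\tilde K_n+\sigma^2I)^{-1}(y_1,\dots,y_n)^\top,\\
\sigma_n^2(x,\tau)&=k((x,\tau),(x,\tau))-\tilde k_n(x,\tau)^\top(\tilde K_n+\sigma^2I)^{-1}\tilde k_n(x,\tau)\in[0,1].
\end{align*}
Thus $\sigma^2+\sigma_{j-1}^2(x_j,\tau_j)$ is the Schur complement of $\tilde K_{j-1}+\sigma^2I$ in $\tilde K_j+\sigma^2I$, and hence the ratio of their determinants.
Multiplying over $j$ gives
\begin{equation}\label{eq:det}
\det(I+\sigma^{-2}\tilde K_n)=\prod_{j=1}^n\bigl(1+\sigma^{-2}\sigma_{j-1}^2(x_j,\tau_j)\bigr).
\end{equation}

\section{Algorithm}

The algorithm CTV-fixed of \cite{Imamura} knows $t_j$ before round $j$.
It maximizes the upper confidence bound at the time when the evaluation will end:
\begin{equation}\label{eq:alg}
x_j\in\argmax_{x\in\cd}\Bigl\{\mu_{j-1}(x,\tau_j)+\sqrt{\beta_j}\,\sigma_{j-1}(x,\tau_j)\Bigr\}.
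\end{equation}
The rule presupposes that the $\beta_j$ are nonnegative real numbers.
We take the square root of $\beta_j$, as the proof in \cite{Imamura} does, and we index the weights as in \cite{Bogunovic,Srinivas}.
The proof in \cite{Imamura} uses $\beta_{j-1}$ in round $j$; Remark~\ref{rem:index} covers that convention as well.

\section{Theoretical Analysis}\label{sec:theory}

The regret bound involves three quantities.
The \emph{maximum information gain} and the \emph{maximum space information gain} are
\[
\tilde\gamma_n=\max_{x_1,\dots,x_n\in\cd}\tfrac12\log\det(I+\sigma^{-2}\tilde K_n),\qquad
\gamma_n=\max_{x_1,\dots,x_n\in\cd}\tfrac12\log\det(I+\sigma^{-2}K_n),
\]
where $K_n=(\ks(x_j,x_l))_{j,l\le n}$.
By \eqref{eq:det} with $\kt\equiv1$, the sequence $\gamma_n$ is nondecreasing.

For integers $0=d_0<d_1<\dots<d_N=n$, the $i$-th block is $\ci_i=\{d_{i-1}+1,\dots,d_i\}$.
Its length is $M_i=d_i-d_{i-1}$, and $M=\max_iM_i$.
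The \emph{evaluation time uniformity} of its observation times $\ct_i=(\tau_j)_{j\in\ci_i}$ is
\[
C_{\epsilon,\ct_i}=\sum_{j,l\in\ci_i}\min\bigl(\epsilon^{-2},(\tau_j-\tau_l)^2\bigr),
\]
with $0^{-2}=\infty$.
We also set $\phi(u)=\min(u,\log u+1/u)$ for $u>0$ and $\phi(0)=0$.

\begin{ass}\label{ass}
{\rm(I)} For each $\tau\in\ct$, the function $f(\cdot,\tau)$ is continuously differentiable with probability one.

{\rm(II)} There is $\epsilon\in[0,1]$ such that $1-\kt(\tau,\tau')\le\epsilon|\tau-\tau'|$ for all $\tau,\tau'\in\ct$.

{\rm(III)} There are $a,b>0$ such that, for all $L\ge0$, $\tau\in\ct$ and $1\le l\le d$,
\[
\Pr\Bigl(\sup_{x\in\cd}\bigl|\partial f(x,\tau)/\partial x^{(l)}\bigr|>L\Bigr)\le a\,e^{-L^2/b^2}.
\]
\end{ass}

\begin{thm}[{Imamura et al.\ \cite[Theorem~3]{Imamura}}]\label{thm:main}
Under Assumption~\ref{ass}, let $\delta\in(0,1)$ and run CTV-fixed with
\[
\beta_n=2\log\frac{2\pi^2n^2}{3\delta}+2d\log\left(dn^2br\sqrt{\log\frac{2\pi^2n^2ad}{3\delta}}\right).
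\]
With probability greater than $1-\delta$, for all $n\ge1$ and all partitions $0=d_0<\dots<d_N=n$,
\begin{equation}\label{eq:main}
R_n\le\sqrt{C\beta_nn\tilde\gamma_n}+2
\le\sqrt{C\beta_nn\Bigl(N\gamma_M+\frac12\sum_{i=1}^NM_i\,\phi(u_i)\Bigr)}+2,
\end{equation}
where $C=8/\log(1+\sigma^{-2})$ and $u_i=\sigma^{-2}\epsilon\sqrt{C_{\epsilon,\ct_i}/M_i}$.
\end{thm}

Appendix~\ref{app:main} contains the proof.
For the first inequality, the near-optimal points occupy more volume than the points at which the upper confidence bound fails.
Hence the bound holds at some near-optimal point, and one such point is all that the UCB argument needs.
For the second inequality, we take the static covariance of the observations in block $i$ and multiply it by $1+u_i$.
Relative to the resulting block-diagonal matrix, the true covariance has eigenvalues whose mean is at most one, so their product is at most one.

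Two points that need care in the original argument do not arise.
A lattice intersected with a thin convex domain need not approximate that domain, whereas the volume argument does not depend on the shape of $\cd$.
Also, the eigenvalue shifts controlled by Mirsky's theorem may be negative, whereas our argument involves no individual shifts.

The only property of the drift used in the proof is the size of the entries $1-\kt(\tau_j,\tau_l)$.
If we also use the positive semidefiniteness of $\kt$, one trace estimate improves, with the following result.

\begin{thm}\label{thm:sharp}
Theorem~\ref{thm:main} remains true with $u_i$ replaced by $u_i/\sqrt{M_i}$.
\end{thm}

Appendix~\ref{app:sharp} contains the proof.
To compare the two theorems, suppose that $\gamma_m=\tilde O(m^c)$ with $0\le c<1$, where $\tilde O$ hides logarithmic factors.
Take $t_j=T/n$ for all $j$, and suppose that $\eta=\epsilon T/n\in(0,1]$.
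Use blocks of length $m\le n$, the last one possibly shorter.
Then $N\le2n/m$ and $u_i\le\sigma^{-2}\eta m^{3/2}$.
Choosing $m=\min(n,\lceil\eta^{-2/(5-2c)}\rceil)$ in Theorem~\ref{thm:main} and $m=\min(n,\lceil\eta^{-1/(2-c)}\rceil)$ in Theorem~\ref{thm:sharp} gives, respectively,
\[
R_n=\tilde O\Bigl(n^{\frac{1+c}2}+n\,\eta^{\frac{1-c}{5-2c}}\Bigr)
\qquad\text{and}\qquad
R_n=\tilde O\Bigl(n^{\frac{1+c}2}+n\,\eta^{\frac{1-c}{4-2c}}\Bigr).
\]
For the squared exponential kernel we have $c=0$ \cite{Srinivas}, and the exponents of $\eta$ are the $1/5$ of \cite{Imamura} and the $1/4$ of \cite{Mandl}.

\section{Conclusion}

We derived the regret bound of Imamura et al.\ from the Gaussian tail bound and the Markov, Cauchy--Schwarz and AM--GM inequalities.
Like the original, the proof concerns evaluation times that are fixed in advance.
When the duration depends on the query, the algorithm compares confidence bounds at different times, and a further argument would be needed.

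\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

First, we bound the regret of one round.
Put $p_m=3\delta/(2\pi^2m^2)$, so that $\sum_{m\ge1}p_m=\delta/4$, and write $s_j=\sigma_{j-1}(x_j,\tau_j)$.

\begin{lem}\label{lem:round}
Let $j,m\ge1$, and suppose that $x_j$ maximizes $U(x)=\mu_{j-1}(x,\tau_j)+\sqrt{\beta_m}\,\sigma_{j-1}(x,\tau_j)$ over $\cd$.
Then $r_j\le2\sqrt{\beta_m}\,s_j+m^{-2}$ with probability at least $1-2p_m$.
\end{lem}

\begin{proof}
Let $g=f(\cdot,\tau_j)$, $L=b\sqrt{\log(ad/p_m)}$ and $\xi=m^2drL$, so that $e^{-\beta_m/2}=p_m\xi^{-d}$.
By Assumption~\ref{ass} (I), (III) and the convexity of $\cd$, with probability at least $1-p_m$,
\begin{equation}\label{eq:lip}
|g(x)-g(x')|\le L\|x-x'\|_1\qquad\text{for all }x,x'\in\cd.
\end{equation}
The $\ell_1$-diameter of $\cd$ is at most $dr$.
If $\xi\le1$, then \eqref{eq:lip} already gives $r_j\le Ldr\le m^{-2}$, so assume that $\xi>1$.

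Let $\nu$ be the uniform probability measure on $\cd$, taken within its affine hull, and let $V=\{x\in\cd:g(x)>U(x)\}$.
A standard Gaussian variable exceeds $w\ge0$ with probability at most $\frac12e^{-w^2/2}$.
Conditioning on $\mathscr D_{j-1}$, we get $\Pr(x\in V)\le\frac12p_m\xi^{-d}$ for each $x$, and hence $\ee\,\nu(V)\le\frac12p_m\xi^{-d}$.
Each of the inequalities
\begin{equation}\label{eq:good}
\nu(V)<\xi^{-d},\qquad U(x_j)\le g(x_j)+2\sqrt{\beta_m}\,s_j
\end{equation}
therefore fails with probability at most $p_m/2$: the first by Markov's inequality, and the second by the Gaussian tail bound for $\mu_{j-1}(x_j,\tau_j)-g(x_j)$ given $\mathscr D_{j-1}$.

Suppose that \eqref{eq:lip} and \eqref{eq:good} hold, and let $x^*$ maximize $g$.
The set $x^*+\xi^{-1}(\cd-x^*)$ lies in $\cd$ and has $\nu$-measure $\xi^{-\dim\cd}\ge\xi^{-d}$, so it contains a point $x\notin V$.
Since $L\|x-x^*\|_1\le Ldr/\xi=m^{-2}$,
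\[
g(x^*)-m^{-2}\le g(x)\le U(x)\le U(x_j)\le g(x_j)+2\sqrt{\beta_m}\,s_j.\qedhere
\]
\end{proof}

Next, we bound the information gain. Here $\|\cdot\|_F$ is the Frobenius norm.

\begin{lem}\label{lem:gain}
For every partition, $\tilde\gamma_n\le N\gamma_M+\frac12\sum_{i=1}^NM_i\log(1+u_i)$.
\end{lem}

\begin{proof}
Fix $x_1,\dots,x_n\in\cd$ and let $A=I+\sigma^{-2}\tilde K_n$.
Let $A_i$ and $B_i$ be the diagonal blocks of $A$ and of $I+\sigma^{-2}K_n$ indexed by $\ci_i$.
The entries of $B_i-A_i$ satisfy
\[
0\le\sigma^{-2}\ks(x_j,x_l)\bigl(1-\kt(\tau_j,\tau_l)\bigr)\le\sigma^{-2}\min(1,\epsilon|\tau_j-\tau_l|)
\]
by Assumption~\ref{ass} (II), so $\|A_i-B_i\|_F\le\sqrt{M_i}\,u_i$.
Also $\|B_i^{-1}\|_F\le\sqrt{M_i}$, because $B_i\succeq I$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:trace}
\tr(B_i^{-1}A_i)=M_i+\tr\bigl(B_i^{-1}(A_i-B_i)\bigr)\le M_i(1+u_i).
\end{equation}
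Let $B$ be the block-diagonal matrix with blocks $(1+u_i)B_i$.
The positive definite $n\times n$ matrix $B^{-1/2}AB^{-1/2}$ has trace $\sum_i\tr(B_i^{-1}A_i)/(1+u_i)\le n$.
By the AM--GM inequality for its eigenvalues, its determinant is at most one. That is,
\[
\det A\le\det B=\prod_{i=1}^N(1+u_i)^{M_i}\det B_i .
\]
Take logarithms, use $\frac12\log\det B_i\le\gamma_{M_i}\le\gamma_M$, and maximize over $x_1,\dots,x_n$.
\end{proof}

Finally, we sum over the rounds in the manner of \cite{Srinivas}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-\sum_j2p_j=1-\delta/2$, the bound of Lemma~\ref{lem:round} holds with $m=j$ for every $j$.
Since $\beta_j$ is increasing and $\sum_jj^{-2}<2$, the Cauchy--Schwarz inequality then gives, for every $n$,
\[
R_n\le\Bigl(4\beta_nn\sum_{j=1}^ns_j^2\Bigr)^{1/2}+2 .
\]
As $s_j^2\in[0,1]$, the concavity of the logarithm and \eqref{eq:det} give
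\[
\log(1+\sigma^{-2})\sum_{j=1}^ns_j^2\le\sum_{j=1}^n\log(1+\sigma^{-2}s_j^2)\le2\tilde\gamma_n .
\]
This proves the first inequality in \eqref{eq:main}.
The second follows from Lemma~\ref{lem:gain} and $\log(1+u)\le\phi(u)$.
Indeed, $\log(1+u)\le u$, and $\log(1+u)=\log u+\log(1+1/u)\le\log u+1/u$ for $u>0$.
\end{proof}

\begin{rem}\label{rem:index}
The theorem also holds if each round $j\ge2$ uses $\beta_{j-1}$ in \eqref{eq:alg}.
By stationarity, the acquisition function of round $1$ is constant, so $x_1$ maximizes it for every weight.
Apply Lemma~\ref{lem:round} with $(j,m)=(1,1)$, with $(1,2)$, and with $(j,j-1)$ for all $j\ge2$.
The total failure probability is at most $2p_1+2p_2+\delta/2<\delta$.
Use the pair $(1,1)$ when $n=1$ and the other pairs when $n\ge2$.
Only indices $m\le n$ occur, and the terms $m^{-2}$ add up to at most $1/4+\pi^2/6<2$.
The rest of the proof is unchanged.
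\end{rem}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

It suffices to prove \eqref{eq:trace} with $u_i/\sqrt{M_i}$ in place of $u_i$, since the argument after \eqref{eq:trace} applies to any nonnegative numbers $u_i$ that satisfy it.
We use the Schur product theorem \cite[Section~7.5]{Horn}: the entrywise product $X\circ Y$ of two positive semidefinite matrices is positive semidefinite.

Let $K=(\ks(x_j,x_l))_{j,l\in\ci_i}$, $F=(1-\kt(\tau_j,\tau_l))_{j,l\in\ci_i}$ and $Q=B_i^{-1}\circ K$.
Since $0\preceq B_i^{-1}\preceq I$, we have $0\preceq Q\preceq I\circ K\preceq I$.
Assumption~\ref{ass} (II) and $0\le\kt\le1$ give $\tr F=0$ and $\|F\|_F\le\epsilon\sqrt{C_{\epsilon,\ct_i}}$.
The matrix $F$ is the all-ones matrix, which has rank one, minus a positive semidefinite matrix, so it has at most one positive eigenvalue.
Computing the trace in an eigenbasis of $F$ and using $0\preceq I-Q\preceq I$, we get $\tr((I-Q)F)\le\|F\|_F$.
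Since $A_i-B_i=-\sigma^{-2}K\circ F$,
\[
\tr\bigl(B_i^{-1}(A_i-B_i)\bigr)=-\sigma^{-2}\tr(QF)=\sigma^{-2}\tr\bigl((I-Q)F\bigr)\le\sigma^{-2}\|F\|_F\le\sqrt{M_i}\,u_i .
\]
Hence $\tr(B_i^{-1}A_i)\le M_i\bigl(1+u_i/\sqrt{M_i}\bigr)$, as required. \qed

\end{document}
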